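# The cost of switching between two filters: cycling and a sharp $\varepsilon^{-4}$ bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine limits on the global theory of the two-filter SQP method of Shen, Leyffer and Fletcher. Their global convergence theorem fails for the algorithm as stated: with restoration by projection, it cycles on a nondegenerate problem in one variable. Their alternative rule for leaving the local filter cycles on a strongly convex problem, without restoration. Backtracking from every failed local phase restores convergence under standard assumptions, but at a high price. On smooth unconstrained problems, the worst-case number of iterations needed to reduce the gradient below $\varepsilon$ is $\Theta((M+1)\varepsilon^{-4})$, where $M$ is the level of nonmonotonicity. The lower bound holds with exact Hessians in a fixed compact subset of $\mathbb R^6$. With one nonlinear constraint, no iteration bound holds uniformly over compact sets of starting points. We also give a modified rule that converges globally and needs $\mathcal O((M+1)^2\varepsilon^{-2})$ iterations in the unconstrained case.

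**Keywords** Filter methods · Nonmonotone methods · Counterexample · Worst-case complexity

## 1 Introduction and background

Our subject is the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I). \tag{1.1}$$

Filters were introduced by Fletcher and Leyffer [4] to globalize sequential quadratic programming (SQP), and a convergence proof was given by Fletcher et al. [5]. Shen et al. [13] combined two filters. A monotone g-filter is used until the trust region becomes inactive. A nonmonotone l-filter then judges the steps for as long as it accepts them. At the first rejection it is emptied, and the method returns to an earlier point. The local phase thus resembles the watchdog of Chamberlain et al. [3], with no limit on its length, and its reduction test is of the type due to Grippo et al. [8]. Theorem 3.1 of [13] asserts that the combination retains the global convergence of the one-filter method.

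It is natural to ask whether this assertion can be strengthened to an iteration bound. Without constraints, trust-region methods find a gradient of norm below $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations; see Gratton et al. [6]. Cartis et al. [2] obtained the same order for nonmonotone line searches. The exponent is sharp even for Newton steps, by an example of Cartis et al. [1], and Jiang et al. [9] recently used similar chains of Newton steps to study radius updates. Leconte and Orban [11] obtained larger exponents by letting the model Hessians grow without bound. We know of no iteration bound, upper or lower, for the two-filter method.

We show that the passage between the filters loses both convergence and efficiency. Each example uses exact Hessians and is available for every choice of the algorithmic parameters.

- The algorithm as stated can cycle, so [13, Theorem 3.1] is false (Theorem 3.1). This happens for every restoration procedure whose output is determined by the constraints and by the point at which it is called.
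- The option offered in [13] of staying at a local iterate that is acceptable to the g-filter can cycle on a strongly convex problem (Theorem 3.2).
- Full backtracking converges under standard assumptions (Theorem 3.3). Its worst-case cost on smooth unconstrained problems is of exact order $(M+1)\varepsilon^{-4}$ (Theorems 4.1 and 4.2). For fixed $M$, this is the square of the bound for the g-filter alone.
- With one nonlinear constraint, the cost of reaching a fixed accuracy is unbounded over a compact set of starting points (Theorem 4.3).

Failures of other constrained methods were exhibited by Wächter and Biegler [14] and Leyffer [12]. Closest to our first example is the cycle that Kiessling et al. [10] found in a tolerance-tube method whose tube is not tightened at restoration. Our $\varepsilon^{-4}$ example borrows from [1] the idea of pairing a curved variable with nearly flat ones. To keep it in a fixed compact set, we use a function with many critical values, following Whitney [15] and Grinberg [7].

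Section 2 describes the algorithm and three variants. Section 3 decides which of them converge, Sect. 4 counts their iterations, and Sect. 5 discusses the scope of the results.

**Notation** An unsubscripted $\|\cdot\|$ is the $\ell_\infty$ norm. In the constructions, smooth means $C^\infty$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are independent of $\varepsilon$ and $M$.

## 2 Definitions and algorithm statement

At an iterate $x$, the step $d$ is a global solution of

$$\mathrm{QP}(x,\rho)\qquad\begin{cases}\min_d & q(d)=\nabla f(x)^Td+\tfrac12d^TBd\\ \text{s.t.} & c_i(x)+\nabla c_i(x)^Td=0,\quad i\in\mathcal E,\\ & c_i(x)+\nabla c_i(x)^Td\le0,\quad i\in\mathcal I,\\ &\|d\|\le\rho.\end{cases}$$

We call $d$ *interior* if $\|d\|<\rho$. The matrix $B$ is *exact* if it is the Hessian of $f+\lambda^Tc$ at $x$, where $\lambda$ is a multiplier of the most recent feasible QP, or the initial estimate. We write

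$$\Delta q=-q(d),\qquad \Delta f=f(x)-f(x+d),\qquad h(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,c_i(x)\}.$$

The parameters are $\beta,\gamma,\sigma\in(0,1)$, $\tau\in(2,3]$, $\zeta,\xi,u>0$, $0<\rho^o\le\rho_{\max}\le\infty$, and an integer $M\ge0$. The next three definitions restate the tests of [13].

**Definition 2.1** A point $\hat x$ is *acceptable to* $x$ if

$$h(\hat x)\le\beta h(x)\qquad\text{or}\qquad f(\hat x)\le f(x)-\gamma h(\hat x).$$

Otherwise $x$ *dominates* $\hat x$. A filter is a list of pairs $(h,f)$, and a point is acceptable to it if it is acceptable to every entry.

In particular, a feasible point is acceptable to every filter.

**Definition 2.2** The step $d$ passes the *g-test* if $x+d$ is acceptable to $x$ and to the g-filter, and if $\Delta f\ge\sigma\Delta q$ whenever $\Delta q>0$.

The *window* consists of the current iterate and its $M$ predecessors, as far as they exist. Let $\tilde f$ and $\tilde h$ be the maxima of $f$ and $h$ over the window.

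**Definition 2.3** The step $d$ passes the *l-test* if at most $M$ among $x$ and the entries of the l-filter dominate $x+d$, and if

$$\tilde f-f(x+d)\ge\sigma\min\{\Delta q,\ \xi\|d\|^2\} \tag{2.1}$$

whenever

$$\Delta q>0\quad\text{and}\quad\tilde h\le\zeta\|d\|^\tau. \tag{2.2}$$

**Algorithm 2.1** (Shen et al. [13]) Start in global mode at $x=x_0$, with a finite radius $\rho\in[\rho^o,\rho_{\max}]$ and the entry $(u,-\infty)$ in both filters. Repeat the following steps.

1. If $\mathrm{QP}(x,\rho)$ is infeasible, enter $x$ in the g-filter and call restoration. Unless it fails, restoration supplies a new iterate $x$ that is acceptable to the g-filter, and a radius $\rho\ge\rho^o$ for which $\mathrm{QP}(x,\rho)$ is feasible.
2. Compute $d$, and stop if $d=0$. If the mode is global and $d$ is interior, change to local mode and save $x_g=x$ and $\rho_g=\|d\|$.
3. If $d$ passes the test of the current mode, enter $x$ in the filter of that mode provided that $h(x)>0$. Then set $x:=x+d$ and $\rho:=\max\{\rho^o,\min\{2\rho,\rho_{\max}\}\}$.
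4. If $d$ fails in global mode, halve $\rho$. If it fails in local mode, empty the l-filter, change to global mode, and set $x:=x_g$ and $\rho:=\rho_g/2$.

An *iteration* is an accepted step or a call to restoration, and its result is an *iterate*. A *local phase* is a maximal period in local mode. Iterates discarded in Step 4 are erased from the window, but they still count as iterates. We distinguish three variants.

- **Variant S (stay).** Step 4 returns to the latest iterate of the phase that is acceptable to the g-filter. This option is described in [13, Sect. 2] without a rule for the radius. We allow any positive radius of at most half the longest trial step of the phase, which includes $\rho_g/2$.
- **Variant B (backtrack).** An infeasible QP in local mode is treated as a failed l-test. Without constraints, this variant coincides with Algorithm 2.1.
- **Variant K (keep the best).** This is Variant B with one addition. When a step from $x$ passes the g-test, consider the discarded iterates of the phases begun at $x$ that are acceptable to $x$ and to the g-filter. The new iterate is a point of least objective value among these and $x+d$.

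Variant K needs no additional evaluations and stores one additional point.

**Remark 2.1** Our examples are insensitive to three matters of interpretation in [13]. They remain valid if discarded iterates stay in the window. They remain valid if a step with $\|d\|=\rho$ ends a local phase, because their local steps are interior. Finally, we delete no individual filter entries, but pruning dominated entries would alter no decision in the examples.

**Remark 2.2** A run on the functions $af(x/\ell)$ and $ac(x/\ell)$ is a rescaled run on $f$ and $c$. In the latter run, all radii are divided by $\ell$, and $(u,\zeta,\xi)$ becomes $(u,\zeta\ell^\tau,\xi\ell^2)/a$. By taking first $a>0$ and then $\ell>0$ small, we may assume in every example that

$$\rho^o\ge10,\qquad\beta u\ge1,\qquad\zeta<1. \tag{2.3}$$

## 3 Global convergence analysis

We give two counterexamples and then prove that Variants B and K converge. The hypotheses are as follows.

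**Global Convergence Assumptions**

- A1 The closure $X$ of the set of iterates is compact, and $h(x_0)\le\beta u$.
- A2 The functions $f$ and $c_i$ are of class $C^2$ on $\mathbb R^n$.
- A3 The matrices $B$ form a bounded set.
- A4 Every feasible point of $X$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ).

These imply the hypotheses of [13, Theorem 3.1]. That theorem asserts that restoration fails, or a KKT point is found, or some accumulation point is a KKT point.

Our first example uses the fact that Step 1 enters a point in the g-filter even when the l-filter admitted it. Fix a smooth even function $c$ that is nondecreasing on $[0,\infty)$ and satisfies

$$c(x)=-1\quad(|x|\le\tfrac12),\qquad c(x)=1-x^{-4}\quad(|x|\ge1).$$

Let $|x^*|<\frac14$ and $0<r<\frac14$, and put $U=(x^*-r,x^*+r)$. On $[-2,2]$, let $f$ be the convolution of $|x-x^*|$ with a smooth even probability density that is supported in $[-r,r]$ and positive at $0$. Extend $f$ smoothly so that $f(\pm3)=-5$. The problem is

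$$\min f(x)\quad\text{subject to}\quad c(x)\le0,\quad -3\le x\le3. \tag{3.1}$$

On $[-2,2]$ the objective is convex and nonnegative, and it equals $|x-x^*|$ outside $U$. The feasible set is $[-1,1]$, and MFCQ holds throughout it. The only KKT point is $x^*$, where $f''(x^*)>0$. The violation $h$ has no infeasible stationary point.

**Theorem 3.1** *Apply Algorithm 2.1 to (3.1) with parameters satisfying (2.3), exact Hessians, zero initial multipliers, and $x_0\in[-3,3]\setminus U$. Where the QP multiplier of $c$ is not unique, take it to be zero. If restoration always returns a point outside $U$, then the run is infinite and no iterate lies in $U$. In particular, if restoration returns the nearest feasible point and $x_0=1$, the iterates are*

$$1,\ -3,\ -1,\ 3,\ 1,\ -3,\ \dots$$

*Assumptions A1–A4 hold for this run, and none of the conclusions of [13, Theorem 3.1] does.*

*Proof* For $x\ge2$ and $x+d\ge-3$,

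$$c(x)+c'(x)d\ge c(x)-c'(x)(x+3)=x^{-5}(x^5-5x-12)>0.$$

By symmetry, the QP is infeasible for every radius when $|x|\ge2$. Hence every step starts in $(-2,2)$, and so does every point entered in the l-filter.

Suppose that the QP is feasible at $x\in[x^*+r,2)$, that $\rho\ge10$, and that the current multiplier of $c$ is zero. Then $B=0$, $f'(x)=1$ and $c'(x)\ge0$. The unique solution is therefore given by $x+d=-3$, and zero is again a multiplier for $c$. This step is interior, so it is judged by the l-test.

We have $\Delta q=x+3<5\le\Delta f$, which gives (2.1). Moreover, $h(-3)=80/81\le\beta u$, and $f(-3)=-5$ while $f\ge0$ on $(-2,2)$. Thus $-3$ is acceptable to $x$ and to the whole l-filter, and the step passes. In the same way, a step from $x\in(-2,x^*-r]$ goes to $3$ and passes.

At $\pm3$ restoration is called. It returns a point of $(-2,2)\setminus U$ with a feasible QP, and the argument repeats. The nearest feasible point $\pm1$ is an admissible output, because it is acceptable to every filter and $d=0$ is feasible for its QP. □

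The constraints in (3.1) do not depend on $x^*$ or $r$. Suppose that the output of a restoration procedure is determined by the constraints and by the point at which it is called. It then has at most two outputs from $\pm3$, and we can choose $U$ to avoid both. So no such procedure saves the algorithm. The proof also remains valid if restoration empties the l-filter and resets the mode to global.

Next, we show that Variant S fails even when every QP is feasible and strictly convex.

**Theorem 3.2** *For every choice of parameters, there is a smooth problem in one variable with a strongly convex objective, one convex inequality constraint and a strictly feasible solution, for which the following holds. From an interval of feasible starting points, Variant S with exact Hessians and zero initial multiplier never calls restoration. It generates an infinite bounded sequence that stays a positive distance from the solution.*

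*Proof* Assume (2.3), and choose $r>0$ with $32r^2\le1-\sigma$, so that $2r<\frac12$. Take a smooth function $g$ with $g'>0$ and

$$g(x)=r(x-1)\quad(x\le r),\qquad g(x)=x\quad(x\ge2r).$$

Let $f'=Kg$, where $K=8/\sigma$. Let $c$ be smooth and convex, with $c(0)=1$ and $c=-1$ on $[r,\infty)$. The minimizer of $f$ subject to $c\le0$ lies in $(r,2r)$.

From $x\in[\frac12,1]$ the Newton step goes to $0$, with $\Delta q=Kx^2/2$. From $0$ it goes to $1$. The linearized constraint is inactive in both cases; in the second this follows from $c(0)+c'(0)\le c(1)<0$. Hence the multiplier stays zero, and these are interior QP steps when $\rho\ge\rho^o$.

Since $g\ge-r$ on $[0,2r]$, every $x\in[\frac12,1]$ satisfies

$$f(x)-f(0)\ge K(x^2/2-4r^2)\ge\sigma Kx^2/2\ge1=h(0).$$

So the step from $x$ to $0$ satisfies (2.1), and $0$ is acceptable to $x$ and to $(u,-\infty)$. The only entries that dominate $0$ are earlier copies of $0$.

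For the step from $0$ to $1$ we have $\tilde h\ge1>\zeta\|d\|^\tau$, so (2.1) is not required. The point $1$ is feasible. This step therefore passes, and it enters a copy of $0$ in the l-filter.

Consequently, a phase begun in $[\frac12,1]$ visits $0$ and $1$ alternately, $M+1$ times each, and then fails at the point $1$. Variant S stays at this feasible point, with a radius $\rho\le\frac12$. The next step is $-\rho$. It passes the g-test because $f$ is quadratic and $h=0$ on $[\frac12,1]$. We are again in $[\frac12,1]$, with an empty l-filter and an unchanged g-filter. By induction, all iterates lie in $\{0\}\cup[\frac12,1]$. □

The positive result needs three lemmas. The first combines Lemmas 3 and 5 of Fletcher et al. [5]; see also [13, Lemmas 3.2 and 3.3].

**Lemma 3.1** *Let A1–A3 hold, and let $\bar x\in X$ be a feasible point that satisfies MFCQ and is not a KKT point. There are constants $\alpha,\nu,\kappa,C>0$ and a neighborhood of $\bar x$ with the following property. If an iterate $x$ lies in this neighborhood, $\rho>0$ and $\nu h(x)\le\rho\le\kappa$, then $\mathrm{QP}(x,\rho)$ is feasible and its global solutions satisfy*

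$$\Delta q\ge\alpha\rho,\qquad\Delta f\ge\sigma\Delta q,\qquad\Delta f\ge\gamma h(x+d),\qquad h(x+d)\le C\rho^2. \tag{3.2}$$

The second is a form of [13, Lemma 3.1], and the third is the usual estimate for the rule of [8].

**Lemma 3.2** *If each term of a bounded sequence $\{z_i\}$ is dominated by at most $M$ of its infeasible predecessors, then $h(z_i)\to0$.*

*Proof* Otherwise the pairs $(h(z_i),f(z_i))$ converge along a subsequence to a limit with $h>0$. Any two sufficiently late terms of that subsequence dominate each other, which contradicts the hypothesis. □

**Lemma 3.3** *Let $z_0,z_1,\dots$ be consecutive iterates of a local phase, and let $\tilde f_i$ be the window maximum at $z_i$. If $f(z_i)\le\tilde f_{i-1}-\theta$ for $i\ge1$, where $\theta>0$, then*

$$f(z_i)\le\tilde f_0-\theta\lceil i/(M+1)\rceil.$$

*Proof* Give the members of the initial window the indices $-M,\dots,0$. The bound holds for them. If it holds below $i$, then $\tilde f_{i-1}\le\tilde f_0-\theta(\lceil i/(M+1)\rceil-1)$, and so it holds for $i$. □

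We can now adapt the argument of [5].

**Theorem 3.3** *Let A1–A4 hold for a run of Variant B or Variant K. Then either a call to restoration fails, or some iterate or accumulation point is a KKT point.*

*Proof* Suppose that restoration never fails and that $X$ contains no KKT point. The algorithm does not stop, since $d=0$ occurs only at a KKT point.

We first collect uniform constants. There is a $\delta>0$ such that every interior step has $\|d\|\ge\delta$. Otherwise interior steps would tend to zero along iterates converging to some $\bar x\in X$, which must be feasible. MFCQ would bound the QP multipliers, and the QP optimality conditions would show in the limit that $\bar x$ is a KKT point.

By compactness, Lemma 3.1 holds with common constants at all iterates with $h(x)\le h_0$, for some $h_0>0$. We reduce $\kappa$ and $h_0$ so that $\kappa\le\min\{\delta,\rho^o\}$ and $\nu h_0\le\kappa$. Global optimality of $d$ then gives

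$$\Delta q\ge\alpha\min\{\rho,\kappa\}\qquad\text{if }h(x)\le h_0\text{ and }\rho\ge\nu h(x). \tag{3.3}$$

Next, we show that every local phase is finite. A phase contains no restoration, so $h\to0$ along an infinite phase by Lemma 3.2. Its steps satisfy $\|d\|\ge\kappa$, and eventually $\Delta q\ge\alpha\kappa$ by (3.3). Hence (2.2) eventually holds, and the right-hand side of (2.1) is bounded away from zero. Lemma 3.3 then gives $f\to-\infty$, contrary to A1.

Now let $w_0=x_0,w_1,\dots$ be the *outer iterates*, that is, those produced in global mode. At $w_k$, the g-filter consists of $(u,-\infty)$ and the infeasible $w_j$ with $j<k$, and $w_k$ is acceptable to it. Define

$$\omega_k=\min\big(\{u\}\cup\{h(w_j): j<k,\ h(w_j)>0,\ f(w_j)<f(w_k)\}\big),\qquad t_k=\min\big\{\kappa,\sqrt{\beta\omega_k/C}\big\}.$$

Acceptability gives $h(w_k)\le\beta\omega_k$, so $t_k\ge\min\{\kappa,\sqrt{h(w_k)/C}\}$. Hence there is an $h_1\in(0,h_0]$, independent of $k$, such that $h(w_k)\le h_1$ implies $\nu h(w_k)\le t_k/2$.

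Suppose that $h(w_k)\le h_1$. For $\rho\in[t_k/2,t_k]$ the step is not interior, and it passes the g-test by (3.2). Indeed, $h(w_k+d)\le\beta\omega_k$ covers the entries whose objective value is below $f(w_k)$, while $\Delta f\ge\gamma h(w_k+d)$ covers $w_k$ and the other entries.

The first radius tried at $w_k$ is at least $t_k$. A failure at a radius $\rho>t_k$ leads to $\rho/2$ or to $\rho_g/2$, and both lie in $[t_k/2,\rho/2]$. Thus a step passes the g-test at some radius $\rho\ge t_k/2$, without restoration. By (3.3), in either variant,

$$f(w_k)-f(w_{k+1})\ge\sigma\alpha t_k/2. \tag{3.4}$$

If instead $h(w_k)>h_1$, the QP is infeasible for small radii, so $w_{k+1}$ exists in this case too.

The outer sequence is therefore infinite, and $h(w_k)\to0$ by Lemma 3.2. So (3.4) holds for all $k\ge k_0$, say. As $f(w_k)$ decreases from then on, every index $j$ in the definition of $\omega_k$ also occurs in that of $\omega_{k_0}$. Hence $t_k\ge t_{k_0}>0$, and (3.4) gives $f(w_k)\to-\infty$. This contradicts A1. □

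## 4 Worst-case analysis

We begin with unconstrained problems, on which Algorithm 2.1 and Variant B coincide. Let $N(\varepsilon)$ be the number of iterations needed to produce an iterate with $\|\nabla f\|_1<\varepsilon$. An iterate qualifies even if it would later be discarded.

The lower bound uses two parallel tracks. A local phase jumps from the upper track to the lower one, follows it to its end, and fails there. Backtracking then advances a short distance along the upper track, and the next phase runs almost as far again. To fit arbitrarily long tracks in a fixed cube, we need the following finite version of the constructions in [7, 15].

**Lemma 4.1** *There is a constant $C_0$ with the following property. For every $J=16^m$, $m\ge1$, there are distinct points $y_0,\dots,y_{J-1}\in[0,1]^4$ and a smooth function $\Phi:\mathbb R^4\to[0,1]$ that equals $j/J$ on a neighborhood of $y_j$. All derivatives of $\Phi$ up to order three are bounded by $C_0$.*

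*Proof* Starting from $[0,1]$, repeatedly remove the open middle fifth of every interval, which leaves a left and a right child. The intervals of level $l$ have length $(2/5)^l$, and they are separated by at least half that length.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-\frac14,\frac54)$. Let $\psi_l$ be the sum of its affinely rescaled copies over the right children of level $l$. These copies have disjoint supports. So $\psi_l$ equals $1$ on the right children and $0$ on the left children, and its derivatives up to order three are $\mathcal O((5/2)^{3l})$. Put

$$\Phi(y)=\sum_{l=1}^m16^{-l}\sum_{i=1}^42^{i-1}\psi_l(y^{(i)}).$$

The derivative bounds follow from $(5/2)^3<16$. On a product of four intervals of level $m$, the function $\Phi$ is constant, and the inner sums are its digits in base 16. Every string of $m$ digits occurs. Let $y_j$ be the center of the product on which $\Phi=j/J$. □

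**Theorem 4.1** *There are constants $C_1,c_1,\varepsilon_1>0$, depending only on $\rho^o$, with the following property. For every $M\ge0$ and $0<\varepsilon\le\varepsilon_1$, there are a smooth $f:\mathbb R^6\to\mathbb R$ and a point $x_0$ such that*

(i) *$f$ and its derivatives up to order three are bounded by $C_1$;*

(ii) *the level set $\{f\le f(x_0)\}$ lies in $[-C_1,C_1]^6$; and*

(iii) *Algorithm 2.1 with exact Hessians has $N(\varepsilon)\ge c_1(M+1)\varepsilon^{-4}$.*

*Proof* Rescaling the variables changes only the constants, so we assume that $\rho^o\ge10$. Let $\varepsilon\le\frac16$, and let $J$ be the power of 16 with

$$\frac{M+1}{16\varepsilon^2}<J\le\frac{M+1}{\varepsilon^2}. \tag{4.1}$$

Take $\Phi$ and $y_j$ from Lemma 4.1, and write $x=(v,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^4$. Independently of $\varepsilon$ and $M$, fix the following bounded smooth functions with bounded derivatives:

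- $\chi\ge0$, with $\chi(t)=t^2/2$ for $|t|\le2$;
- $a$, with $a(s)=\operatorname{sign}s$ for $|s|\ge\frac12$;
- $b\ge0$, with $b=2$ near $\pm1$ and $b=0$ near $\pm3$;
- $W\ge0$, with $W=0$ on $[-4,4]^6$ and $W=6$ outside $[-5,5]^6$.

The *nodes* are the points

$$P(s,j)=\big(\tfrac{\varepsilon}{2}\operatorname{sign}s,\ s,\ y_j\big),\qquad s\in\{\pm1,\pm3\},\quad0\le j<J.$$

We assign targets to nodes by

$$P(s,j)\mapsto\begin{cases}P(-3s,\ j+M+1)&\text{if }|s|=1,\ j+M+1<J,\\ P(-s,\ j+1)&\text{if }|s|=3,\ j<J-1,\\ P(-s/3,\ 0)&\text{if }|s|=3,\ j=J-1.\end{cases}$$

In every case the sign of $s$ changes. Choose a smooth, compactly supported function $G$ of $p=(s,y)$ that vanishes at all nodes. If a node has $p$-component $p_0$ and its target has $p$-component $p_1$, we require

$$G(p)=\tfrac12\|p-p_1\|_2^2-\tfrac12\|p_0-p_1\|_2^2\qquad\text{near }p_0.$$

Such a $G$ exists because these $p_0$ are finitely many distinct points. Take $0<\eta\le\varepsilon^2/40$ so small that $\eta G$ and its derivatives up to order three are bounded by $1$. Define

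$$f(x)=\chi\big(v+\tfrac{\varepsilon}{2}a(s)\big)+b(s)-\Phi(y)+\eta G(s,y)+W(x),\qquad x_0=P(1,0).$$

Property (i) is immediate. Property (ii) holds because $f(x_0)<3$, while $f\ge4$ outside $[-5,5]^6$.

At every node,

$$f(P(s,j))=\tfrac12\varepsilon^2+b(s)-j/J,\qquad|\partial f/\partial v|=\varepsilon. \tag{4.2}$$

At a node that has a target, the Hessian is $\operatorname{diag}(1,\eta,\dots,\eta)$, and the Newton step leads exactly to the target. Its $s$-component has modulus $4$ or $6$, and its other components have modulus at most $1$. It is therefore interior when $\rho\ge\rho^o$. For every radius,

$$0<\Delta q\le\tfrac12\varepsilon^2+\tfrac12\eta(36+4)\le\varepsilon^2. \tag{4.3}$$

Since $h\equiv0$, the filters reject nothing, and (2.2) holds at these nodes.

Suppose that the algorithm is in global mode at $z_0=P(s,j)$, with $|s|=1$, $j+M+1<J$ and $\rho\ge\rho^o$. A local phase begins with $\rho_g=4$. Its successive Newton points are

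$$z_i=P\big((-1)^i3s,\ j+M+i\big),\qquad1\le i\le J-j-M-1.$$

Each of them is accepted. If $i\le M+1$, the window contains $z_0$, and $f(z_0)-f(z_i)\ge2$. If $i>M+1$, it contains $z_{i-M-1}$, and

$$f(z_{i-M-1})-f(z_i)=(M+1)/J\ge\varepsilon^2.$$

In both cases (2.1) follows from (4.3). The trial point after the last $z_i$ is $P(\pm1,0)$. By (4.2), no node has a larger objective value, so (2.1) fails.

The algorithm returns to $z_0$ with radius $2$. The QP is separable, so its solution is the Newton step with only the $s$-component truncated. This step has norm $2$ and leads to $P(-s,j+M+1)$. It passes the g-test, because $\Delta f=(M+1)/J\ge\varepsilon^2\ge\Delta q$. The radius is then reset to at least $\rho^o$.

By induction, the $k$th local phase performs $J-k(M+1)$ iterations, for every $k\ge1$ for which this number is positive. All iterates up to then are nodes, so they have $\|\nabla f\|_1\ge\varepsilon$. By (4.1), $J\ge2(M+1)$. Counting only the phases with $k(M+1)\le J/2$, we obtain

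$$N(\varepsilon)\ge\Big\lfloor\frac{J}{2(M+1)}\Big\rfloor\frac J2\ge\frac{J^2}{8(M+1)}\ge\frac{M+1}{2048\,\varepsilon^4}.\qquad\square$$

We next show that the dependence on both $\varepsilon$ and $M$ is sharp, and that Variant K recovers the exponent $2$.

**Theorem 4.2** *Consider an unconstrained problem with $f\in C^2$ and $f(x_0)-\inf f\le D$. Suppose that $\|Hv\|_1\le L\|v\|$ for all $v$ whenever $H$ is a Hessian of $f$ or one of the matrices $B$. Suppose also that a QP solution of least norm is taken when there are several. For $0<\varepsilon\le L\rho^o$, put*

$$\theta=\sigma\min\Big\{\frac{1-\sigma}{8L},\frac{\xi}{L^2}\Big\}\varepsilon^2,\qquad R=\frac D\theta.$$

*Then $N(\varepsilon)\le(M+1)(R+1)^2$ for Algorithm 2.1, and $N(\varepsilon)\le(M+2)^2R$ for Variant K.*

*Proof* Every step to be counted starts at a point with $\|\nabla f\|_1\ge\varepsilon$. Comparison with a step along $-\operatorname{sign}\nabla f$, and Taylor's theorem, give

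$$\Delta q\ge\tfrac12\varepsilon\min\{\rho,\varepsilon/L\},\qquad|\Delta f-\Delta q|\le L\rho^2. \tag{4.4}$$

An interior step satisfies $Bd=-\nabla f$, so $\|d\|\ge\varepsilon/L$.

Let $t=(1-\sigma)\varepsilon/(2L)$. If $\rho\le t$, the step is not interior, and it passes the g-test by (4.4). Also $\rho_g/2\ge\varepsilon/(2L)$. Hence the radius never falls below $t/2$, and each step that passes the g-test reduces $f$ by at least $\sigma\varepsilon t/4\ge\theta$. There are at most $R$ such steps.

Every step in local mode has $\rho\ge\|d\|\ge\varepsilon/L$. So (2.2) holds, and the right-hand side of (2.1) is at least $\theta$. No iterate has a value above $f(x_0)$. By Lemma 3.3, a phase has at most $(M+1)R$ iterations.

At most one phase begins at each outer iterate. Indeed, an interior solution $d$ shows that $q$ is convex and that $d$ minimizes it on $\mathbb R^n$. An interior solution for a radius below $\|d\|$ would be another minimizer, of smaller norm. Thus Algorithm 2.1 has

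$$N(\varepsilon)\le R+(R+1)(M+1)R\le(M+1)(R+1)^2.$$

For Variant K, let $n_k$ be the number of iterations in the phase begun at the outer iterate $w_k$, or zero if there is none. Put $w_j=w_0$ for $j<0$. The window maximum at $w_k$ is $f(w_{k-M})$. All points are feasible, so $f(w_{k+1})$ is no larger than any value attained in the phase. Lemma 3.3 gives

$$\theta n_k\le(M+1)\big(f(w_{k-M})-f(w_{k+1})\big).$$

On summing over $k$, each decrement $f(w_j)-f(w_{j+1})$ occurs at most $M+1$ times. These phases therefore contribute at most $(M+1)^2R$ iterations. A last phase not yet followed by an outer iterate contributes at most $(M+1)R$, and the global steps contribute at most $R$. The total is at most $(M+2)^2R$. □

Finally, we show that no analogous bound exists under nonlinear constraints. The cause is a second design choice in [13]: every infeasible iterate is entered in a filter, whereas [5] omits those from which a step with $\Delta q>0$ is accepted. The possibility that old entries block progress was already discussed in [4].

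**Theorem 4.3** *For every choice of parameters and initial radius, there are a constant $\mu>0$ and a smooth problem in two variables with one equality constraint, whose gradient never vanishes, for which the following holds. For all small $\delta>0$, there is a starting point from which Algorithm 2.1 and each of its variants, with exact Hessians and initial multiplier $-1$, generate at least $1/(2\sqrt\delta)$ initial iterates satisfying*

$$\min_\lambda\|\nabla f(x)+\lambda\nabla c(x)\|_1\ge\mu. \tag{4.5}$$

*These iterates lie in a compact set independent of $\delta$.*

*Proof* Assume (2.3). Let $\rho_0$ be the initial radius, and put

$$\rho_1=\min\{2\rho_0,\rho_{\max}\},\qquad s_1=-\rho_1,\qquad s_0=s_1-\rho_0,\qquad\mu=\frac1{2\rho_1}.$$

Choose a smooth function $p$ with $p=1$ near $s_0$, $p=0$ near $s_1$, and $p(s)=s^2/4$ for $s\ge-1$. Choose a smooth coercive function $b$ with

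$$b(s)=-\mu(s-s_0)\quad(s\le-2),\qquad b(s)=1-\mu s\quad(-1\le s\le2),\qquad b(s)\ge\tfrac12\quad(s\ge2).$$

We minimize $f(s,v)=c(s,v)+b(s)$ subject to $c(s,v)=v+p(s)=0$.

Let $s\in\{s_0,s_1\}\cup[0,1]$. Then $|p'(s)|\le\frac12$ and $\nabla f+\lambda\nabla c=((1+\lambda)p'-\mu,\ 1+\lambda)$, so (4.5) holds. For the multiplier $-1$ we have $B=0$. If $\rho>2|c|$, the QP solution is $d=(\rho,\,-c-p'\rho)$, and its multiplier is again $-1$. This step is not interior, and

$$\Delta q=c+\mu\rho,\qquad c(x+d)=p(s+\rho)-p(s)-p'(s)\rho.$$

Start at $x_0=(s_0,\delta-1)$, where $h=f=\delta$. The first step reaches $s=s_1$ and $c=-1$, with $\Delta f=\Delta q+1$. It passes the g-test, and $(\delta,\delta)$ enters the g-filter. The second step has $\Delta q=-\frac12$ and reaches the feasible point $x_2=(0,0)$, so it passes too.

Put $t=2\sqrt{\beta\delta}$, and take $\delta<\beta/4$ so small that $t\le2(1-\sigma)\mu$. Suppose inductively that the current iterate has $s\in[0,1]$ and $0\le c\le\delta$, and that $f$ has decreased at every step since $x_2$. Every radius $\rho>t/2$ exceeds $2\delta$, and it gives a trial point with $h=\rho^2/4$ and $f\ge\frac12$. If $\rho>t$, this point is dominated by $(\delta,\delta)$.

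Halving therefore reaches a radius $\rho\in(t/2,t]$. The trial point then has $h\le\beta\delta$, so it is acceptable to $x_0$, $x_1$ and $(u,-\infty)$. Moreover,

$$\Delta f=\Delta q-\rho^2/4\ge\max\{\sigma\Delta q,\ \rho^2/4\}.$$

So it is acceptable to all the later iterates, and the step passes. This completes the induction. Each iteration increases $s$ by at most $t<2\sqrt\delta$, so at least $1/(2\sqrt\delta)$ iterates have $s\in[0,1]$. Neither a local phase nor restoration occurs, so all variants behave alike. □

## 5 Conclusion and discussion

Neither of the two rules in [13] for leaving a local phase preserves the global behavior of a one-filter method. Staying at a point acceptable to the g-filter can cycle, because acceptability places no condition on the objective value of a feasible point. Backtracking converges under A1–A4, provided that it is also triggered by an infeasible QP. However, it can repeat almost all of its work, and this raises the sharp unconstrained exponent from $2$ to $4$. Variant K avoids both defects by keeping a local iterate only when it improves on a step that has passed the g-test.

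Variant K does not remove the obstruction in Theorem 4.3, which lies in the g-filter itself. Our results concern the algorithm analyzed in [13] and not the code FASTr tested there, which also uses a nonmonotone g-filter. We have neither used nor examined the local convergence analysis of [13].
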